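\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\dd{\mathrm{d}}
\def\one{\mathbf{1}}
\def\Lc{\mathcal{L}}
\def\Ec{\mathcal{E}}
\def\Nc{\mathcal{N}}
\def\eps{\varepsilon}

\title{Banking Systems with Default and Recovery\\ beyond the Mean Field Limit:\\ Bessel Dynamics and Total Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a system of $N$ banks in which each default lowers the reserves of all other institutions, and the failed bank is replaced by a new one holding the average reserve. The mean-field equation of this model conserves the average reserve, so it cannot tell whether the system survives. We show that survival is decided on the time scale $N$. After an initial period, which may contain blow-ups, the distribution of reserves follows a curve of stationary states, and the average reserve converges to an explicit diffusion. Without interbank lending, this diffusion is a three-dimensional Bessel process. We then vary the outside funding received at each default and find a phase transition which leaves no trace in the mean-field equation. A large system collapses entirely, with high probability, if it receives less than half of the funding of the original model, and it never collapses if it receives more than half. In the original model itself, total collapse is possible with two banks and impossible with three or more.
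\end{abstract}

\section{Introduction}

A banking system can fail in two ways. A cascade of defaults may remove a sizable fraction of its institutions at once, or its reserves may be worn down until nothing is left to finance new institutions. Mean-field models describe the first kind of failure, as a blow-up of a Fokker-Planck equation. This paper is about the second kind, which takes place after the mean-field approximation has ceased to be valid.

Contagion through hitting times was first analyzed for networks of firing neurons \cite{CCP,DIRT1,DIRT2} and later for financial systems \cite{HLS,NS}. Elie, Ichiba and Lauri\`ere \cite{EIL} proposed a banking model of this type in which defaults are followed by recoveries. They constructed the finite system up to the time when all reserves vanish together, and raised the issue of whether this time is finite. They also derived the mean-field equation informally, showed that it may blow up, found its stationary solutions, and observed numerically that large systems settle near them. Their model sits at the critical value $\alpha=1$ of the feedback parameter, whereas the limit theorem of \cite{DIRT2} requires $\alpha<1$ and a bounded time horizon.\\

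We consider their model with one additional parameter $\beta\in[0,1]$. Let $X^i_t\ge0$ be the reserve of bank $i$, and let $M^i_t$ count its defaults, which occur when its reserve is exhausted. For $i=1,\dots,N$,
\begin{equation}\label{eq:PS}
\begin{cases}
\dd X^i_t=-a(X^i_t-m_t)\,\dd t+\dd W^i_t+m_{t-}\big(\theta\,\dd M^i_t-\dd L_t\big),\\[4pt]
m_t:=\frac1N\sum_jX^j_t,\qquad L_t:=\frac1N\sum_jM^j_t,\qquad \theta:=1+\frac\beta N .
\end{cases}
\end{equation}
Here the $W^i$ are independent standard Brownian motions and $a\ge0$ is the rate of interbank lending. Each default costs every other bank $m_{t-}/N$, and $\beta$ times this amount enters the system from outside. The main model of \cite{EIL} is $\beta=1$, and $\beta=0$ is one of the variants discussed there. The mean-field equation does not depend on $\beta$. It has a stationary law $\pi_y$ for every value $y>0$ of the mean, with a default rate $\lambda(y)$.

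Our main result describes \eqref{eq:PS} over times of order $N$, for all initial states with bounded variance. The empirical distribution stays close to $\pi_{m_t}$, and $(m_{Nt})_{t\ge0}$ converges to the solution of
\begin{equation}\label{eq:Y}
\dd Y_t=\beta\,Y_t\lambda(Y_t)\,\dd t+\dd B_t ,
\end{equation}
absorbed at zero. For $a=0$ this is a Bessel process of dimension $1+2\beta$. The threshold $\beta=1/2$ also governs the finite system. Below it, total collapse occurs at a time of order $N$, whose limit law we identify. Above it, total collapse has probability zero for all large $N$. For $\beta=1$ we show that ``large'' means exactly $N\ge3$.\\

Random motion along a curve of equilibria on the time scale $N$ was established for plane rotators, whose interaction is smooth, by Bertini, Giacomin and Poquet \cite{BGP}. We know of no earlier result of this kind for interactions through hitting times. For a critical interaction through local times, Baker, Hambly and Jettkant \cite{BHJ} find a curve of mean-field equilibria and show that the finite system breaks down. Their average is exactly a Brownian motion, as ours is for $\beta=0$. In the lending model of \cite{FI} the total reserve is a squared Bessel process because of the form of the coefficients, whereas the Bessel drift in \eqref{eq:Y} comes from averaging over default cascades. Total collapse is analogous to the extinction of Fleming-Viot systems \cite{BBF,BBP}.

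At the level of the Fokker-Planck equation, the closest works are \cite{Bh} and \cite{RF}. Both prove global convergence to equilibrium for classical solutions with negative feedback. The second also covers a range of feedbacks $0<\alpha<1$, under a condition on the initial law that excludes cascades. The device of passing to a moving frame, adding a uniform density and comparing primitives appears in \cite{Bh}, together with a Liouville theorem for negative feedback. We use this device at the critical positive feedback. We also show that the particle system comes to satisfy the condition of \cite{RF} by itself. As a result, we need neither uniqueness nor regularity for the McKean-Vlasov equation.\\

The paper proceeds as follows. Section~\ref{sec:2} constructs the particle system and settles the question of collapse for $\beta=1$ (Theorem~\ref{thm:three}). Section~\ref{sec:3} proves a Liouville theorem for the Fokker-Planck equation (Theorem~\ref{thm:Liouville}). Section~\ref{sec:4} deduces that the particle system stays near the stationary states (Theorem~\ref{thm:local}). Section~\ref{sec:5} contains the diffusion limit and the phase transition (Theorem~\ref{thm:main}). Two computational proofs are given in the appendices.

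\section{Total collapse of the particle system}\label{sec:2}

\subsection{Physical solutions}

Throughout, $N\ge2$ and the initial state is a deterministic point of $(0,\infty)^N$. Let $x\neq0$ be a boundary point of this orthant, with average $m$ and ordered coordinates $0=x_{(1)}\le\dots\le x_{(N)}$. As in \cite{DIRT2,EIL}, the cascade started at $x$ stops at the first bank that can absorb the losses. Its size is
\[
K:=\min\{k\ge1:\ x_{(k+1)}>km/N\},\qquad \delta:=K/N ,
\]
and $K\le N-1$ because $x_{(N)}\ge m$. The set $\Gamma$ of defaulting banks consists of the $K$ lowest ones, and
\begin{equation}\label{eq:order}
x_{(j)}\le(j-1)m/N,\qquad j=1,\dots,K .
\end{equation}
The state after the cascade is the point $\Phi(x)\in(0,\infty)^N$ given by
\[
\Phi^i(x):=x^i-m\delta+\theta m\,\one_{\{i\in\Gamma\}} .
\]
The solution of \eqref{eq:PS} diffuses in the open orthant and jumps by $\Phi$ at the successive times $\tau_1<\tau_2<\dots$ at which it reaches the boundary. It is defined up to $\zeta:=\lim_k\tau_k$. We shall often use Brownian scaling: $X_{y^2t}/y$ solves \eqref{eq:PS} with $ay^2$ in place of $a$.

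Put $\Lambda_t:=\int_0^tm_{s-}\,\dd L_s$ and $\overline W:=\frac1N\sum_iW^i$. Summing \eqref{eq:PS} gives
\begin{equation}\label{eq:mean}
m_t=m_0+\overline W_t+\frac\beta N\Lambda_t,\qquad t<\zeta .
\end{equation}
In particular, $\zeta<\infty$ almost surely on the event that $m$ is bounded. A cascade changes the variance $V:=\frac1N\sum_i(X^i-m)^2$ by
\begin{equation}\label{eq:jumpV}
\Delta V=-m^2\delta\,\theta\big(2u-\theta(1-\delta)\big),\qquad u:=1-\frac1{Km}\sum_{i\in\Gamma}x^i .
\end{equation}
By \eqref{eq:order} we have $1-\delta/2\le u\le1$, so $\Delta V\le-\theta(2-\theta)m^2\delta\le-\frac34m^2\delta$. It\^o's formula then yields
\begin{equation}\label{eq:var}
V_t+\frac34\int_{(s,t]}m_{r-}^2\,\dd L_r\le V_s+(t-s)+\Nc_t-\Nc_s,\qquad s\le t<\zeta,
\end{equation}
where $\Nc$ is a continuous local martingale with $\dd\langle\Nc\rangle_t=4V_t\,\dd t/N$.

\begin{proposition}\label{prop:zeta}
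On $\{\zeta<\infty\}$, almost surely $X_t\to0$ as $t\uparrow\zeta$. Whether $\PP(\zeta<\infty)$ vanishes does not depend on $a$.
\end{proposition}

\begin{proof}
On $\{\zeta<\infty\}$, \eqref{eq:var} shows that $\Nc$ is bounded below, hence convergent. Thus $\int_0^\zeta m_{r-}^2\,\dd L_r<\infty$, although $L_t\to\infty$. By \eqref{eq:mean}, $m_t$ has a limit in $[0,\infty]$, which must therefore be zero, and $0\le X^i\le Nm$. In particular, collapsing paths are bounded. The second claim follows from Girsanov's theorem, applied up to a fixed time and up to the exit from a large ball.
\end{proof}

We call $\zeta$ the time of total collapse, and set $X_t:=0$ for $t\ge\zeta$.

\subsection{Collapse for a fixed number of banks}

For $\beta=0$, \eqref{eq:mean} shows that collapse is certain, as noted in \cite{EIL}. For their main model the answer is the following.

\begin{theorem}[Three banks suffice]\label{thm:three}
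Let $\beta=1$, and let $a\ge0$ and the initial state be arbitrary. Then $\PP(\zeta<\infty)>0$ if $N=2$, and $\PP(\zeta<\infty)=0$ if $N\ge3$.
\end{theorem}

We prove this in Appendix~\ref{app:three} by means of explicit subharmonic functions. The following sections do not depend on it.

\section{Stationary and ancient solutions of the Fokker-Planck equation}\label{sec:3}

\subsection{The curve of stationary solutions}

A stationary density with mean $y$ and default rate $\lambda>0$ solves
\begin{equation}\label{eq:statio}
\tfrac12p'(x)+\big(a(x-y)+y\lambda\big)p(x)=\lambda\one_{(0,y)}(x),\quad x>0,\qquad p(0)=0 .
\end{equation}
These solutions were found in \cite[Theorem 5]{EIL}. We need some further information on the rate, which is proved in Appendix~\ref{app:statio}.

\begin{proposition}\label{prop:statio}
For each $y>0$ there is exactly one $\lambda=\lambda(y)>0$ for which the solution of \eqref{eq:statio} is the density of a probability law $\pi_y$ with mean $y$. We have $\lambda(y)=\ell(ay^2)/y^2$, where $\ell\in C^1([0,\infty))$, $\ell(0)=1$ and $0<\ell(a)\le\min(1,e^{2-3a/16})$.
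\end{proposition}

\subsection{A Liouville theorem}

In this subsection $y=1$ and $\lambda=\ell(a)$. The default rate can be removed from the Fokker-Planck equation. To do so, one subtracts the uniform law on $(0,1)$, translates by a solution $h$ of $\dd h=\dd L-(\lambda+ah)\dd t$, and integrates twice. We carry this out for the particle system in section~\ref{sec:4.3}, and study here the resulting equation. Let
\[
\Lc f:=\tfrac12f''+\big(a(x-1)+\lambda\big)f'-af,\qquad
\sigma(z):=\begin{cases}0,&z\le0,\\ -\frac12+a(z-z^2/2),&0<z<1,\\ a/2,&z\ge1 .\end{cases}
\]
The essential point is that $\Sigma:=\sigma-\frac12\one_{(-\infty,0]}$ is nondecreasing on $\RR$.

\begin{definition}\label{def:ancient}
An ancient solution is a family $(\mu_t,h_t)_{t\le0}$ with the following properties.
\begin{enumerate}
\item Each $\mu_t$ is a probability law on $[0,\infty)$ with mean $1$ and $\mu_t[0,x]\le x$ for $x\ge0$. The third moments are bounded uniformly in $t$.
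\item For some $C$, the real function $h_t+Ct$ is nondecreasing. If $a>0$, then $h$ is bounded.
\item The function
\[
w(t,x):=\int_0^1(x-h_t-z)^+\dd z-\int(x-h_t-z)^+\mu_t(\dd z)
\]
is continuous on $(-\infty,0]\times\RR$ and satisfies, in the sense of distributions,
\begin{equation}\label{eq:w}
\partial_tw=\Lc w+\sigma(x-h_t).
\end{equation}
\end{enumerate}
\end{definition}

By the first property, $w=0$ for $x\le h_t$, and for $x>h_t$,
\begin{equation}\label{eq:wbounds}
0\le\partial_xw\le1,\qquad w\le\tfrac12(x-h_t)^2,\qquad 0\le\tfrac12-w\le C(x-h_t)^{-2}.
\end{equation}
Let $w_*$ be the function associated with $\mu=\pi_1$ and $h=0$. Equation \eqref{eq:statio} gives $\Lc w_*+\sigma=0$. The derivative $v=w_*'$ is positive on $[1,\infty)$, and it satisfies $v(0)=0$, $v'(0+)=1$ and $\frac12v''+(a(x-1)+\lambda)v'=a(x-1)\le0$ on $(0,1)$. By the strong minimum principle, $w_*'(x)\ge cx$ on $[0,3]$ for some $c>0$.

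\begin{theorem}[Liouville theorem]\label{thm:Liouville}
For every ancient solution, $\mu_t=\pi_1$ for all $t\le0$, the function $h$ is constant, and $ah=0$.
\end{theorem}

\begin{proof}
We compare $w$ with translates of $w_*$, as is classical for travelling fronts \cite{FM}. Suppose that $D$ is bounded and continuous and that $f:=(\partial_t-\Lc)D$ is a bounded function. Then $D$ is locally in $W^{1,2}_p$ for all $p<\infty$. For $t<0$ and any bounded stopping time $\tau$, the It\^o-Krylov formula \cite[Section 2.10]{Kr} gives
\begin{equation}\label{eq:FK}
D(t,x)=\E\Big[e^{-a\tau}D(t-\tau,Z_\tau)+\int_0^\tau e^{-as}f(t-s,Z_s)\,\dd s\Big],
\end{equation}
where $\dd Z=(a(Z-1)+\lambda)\dd s+\dd B$ and $Z_0=x$. The bounds on $D$ that we derive from \eqref{eq:FK} extend to $t=0$ by continuity.

\medskip\noindent{\bf Case $a>0$.} Formula \eqref{eq:FK} yields a maximum principle: if $f\ge0$ a.e.\ on an open set and $D\ge0$ outside it, then $D\ge0$ everywhere.

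Let $\chi$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For $k\in\RR$ and $|\eps|<1/2$, define
\[
\eta_\eps(z):=-2\chi(z)\int_0^{z^+}(z-r)\big[\Sigma(r+\eps)-\Sigma(r)\big]\dd r,\qquad
\Psi_{k,\eps}(x):=(w_*+\eta_\eps)(x-k).
\]
The bracket is $O(\eps)$ uniformly on $(0,1/2)$, is $O(\eps)$ in $L^1$, and vanishes for $r\ge2$. Hence $|\eta_\eps|\le C|\eps|w_*$ and $|\eta_\eps|+|\eta_\eps'|\le C|\eps|w_*'$. For small $\eps$, the $C^1$ function $\Psi_{k,\eps}$ is therefore zero for $x\le k$ and positive for $x>k$. Moreover, uniformly for bounded $k$,
\begin{equation}\label{eq:barrier}
-\Lc\Psi_{k,\eps}(x)=\Sigma(x-k+\eps)-\big(ak+O(\eps)\big)w_*'(x-k)\qquad\text{for a.e. }x>k .
\end{equation}

Suppose that $\overline h:=\sup h>0$. Take $\eps>0$ small, $k=\overline h-\eps$ and $\Psi=\Psi_{k,-\eps}$. By \eqref{eq:barrier}, $-\Lc\Psi\le\Sigma(x-\overline h)\le\sigma(x-h_t)$ for $x>k$. Also $w\ge\Psi$ for $x\le k$. The maximum principle gives $w\ge\Psi>0$ for $x>k$. Thus $h\le k$, a contradiction.

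Suppose that $\underline h:=\inf h<0$. Take $\eps>0$ small, $k=\underline h+\eps$ and $\Psi=\Psi_{k,\eps}$. Then $-\Lc\Psi\ge\Sigma(x-\underline h)$ a.e.\ on $\RR$. This follows from \eqref{eq:barrier} for $x>k$, and from $\Sigma(\eps)<0$ for $x<k$. On the open set $\{w>0\}$ we have $x>h_t$, so that $\sigma(x-h_t)=\Sigma(x-h_t)\le\Sigma(x-\underline h)$. The maximum principle gives $w\le\Psi$, so $w=0$ for $x<k$. By \eqref{eq:w}, $h_t\ge k$ for a.e.\ $t$, and then for all $t$ because $h_t+Ct$ is nondecreasing. This is again a contradiction.

Hence $h=0$, and \eqref{eq:FK} applied to $w-w_*$ gives $w=w_*$.

\medskip\noindent{\bf Case $a=0$.} Let $D:=w-w_*$. Since $\int[\sigma(x-h_t)-\sigma(x)]\dd x=0$, it follows from \eqref{eq:w} and \eqref{eq:wbounds} that $Q:=\int D(t,x)\,\dd x$ does not depend on $t$. By \eqref{eq:wbounds} we also have $Q=-h_t/2+O(1)$, so $h$ is bounded. As $\Lc$ now commutes with translations, we may assume that $\sup h=0$.

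Then $D=w\ge0$ for $x\le0$, and $f=\Sigma(x-h_t)-\Sigma(x)\ge0$ for $x>0$. Apply \eqref{eq:FK} with $\tau=T\wedge\inf\{s:Z_s\le0\}$ and let $T\to\infty$. Since $Z_T\to\infty$, and $D\to0$ uniformly in $t$ as $x\to\infty$, we obtain $D\ge0$.

Suppose that $Q>0$. The function $D(t,\cdot)$ is $1$-Lipschitz, vanishes below $\inf h$, is nondecreasing on $(-\infty,0]$ and is $O(x^{-2})$ at infinity, uniformly in $t$. Its maximum over some fixed interval $[0,R]$ is therefore bounded away from zero. So there is a compact $J\subset(0,\infty)$ with $\inf_t\int_JD(t,z)\,\dd z>0$. The time-one transition density of $Z$ killed at $0$, from $x\in(0,1]$ to $z\in J$, is at least a positive constant times $x$. Hence \eqref{eq:FK} with $T=1$ gives $c>0$ such that
\[
cx\le D(t,x)\le\tfrac12(x-h_t)^2,\qquad 0<x\le1,\quad t\le0 .
\]
Letting $h_t\to0$ along a sequence and then $x\to0$ gives a contradiction. Thus $Q=0$ and $w=w_*$. By \eqref{eq:w}, $h=0$ a.e., hence $h\ge0$ everywhere, and so $h=0$.
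\end{proof}

\section{Mean-Field Approximation over long times}\label{sec:4}

We now consider one system for each $N$, all defined on the same probability space, and usually omit $N$ from the notation. For later use, the $N$-th system may have its own lending rate $a_N$, with $a_N\to a$. The objects $\pi_y$ and $\lambda(y)$ refer to the limit $a$. Fix an interval $I=[y_-,y_+]$ with $0<y_-<y_+$, and put
\[
\mu^N_t:=\frac1N\sum_i\delta_{X^i_t},\qquad T_N:=N^2\wedge\inf\{t:m_t\notin I\}.
\]
By Proposition~\ref{prop:zeta}, $T_N<\zeta$. We write $\mathcal W_1$ for the Wasserstein distance.

\begin{theorem}[Local equilibrium]\label{thm:local}
Suppose that $\sup_NV_0<\infty$, and let $s_N\to\infty$. Then, almost surely,
\[
\sup_{s_N\le t\le T_N}\Big(\mathcal W_1(\mu^N_t,\pi_{m_t})+\sup_{0\le s\le1}\big|L_t-L_{t-s}-s\lambda(m_t)\big|\Big)\longrightarrow0 .
\]
In particular, the largest cascade during $[s_N,T_N]$ involves $o(N)$ banks.
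\end{theorem}

We shall use the following consequence of the exponential martingale inequality and the Borel-Cantelli lemma. If continuous martingales $\Nc^N$ satisfy $\dd\langle\Nc^N\rangle_t\le C\,\dd t/N$, then their largest oscillation over a unit subinterval of $[0,N^2]$ tends to zero almost surely. We call such martingales \emph{negligible}. Only countably many such sequences will appear. After discarding one null set we can thus argue path by path, along arbitrary sequences of times.

\subsection{A priori estimates}

\begin{proposition}\label{prop:apriori}
There are $c,C>0$, depending only on $I$ and on an upper bound for the $a_N$, with the following property. For any sequence of initial states, almost surely for all large $N$ and all $0\le s\le t\le T_N$,
\begin{gather}
\Lambda_t-\Lambda_s\ge2c(t-s)-C,\label{eq:lower}\\
X^i_t\le(X^i_0-\Lambda_t/2)^++R^i_t,\quad\text{where }R^i_t\ge0\text{ and }\frac1N\sum_i(R^i_t)^3\le C .\label{eq:dom}
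\end{gather}
If moreover $\sup_NV_0<\infty$, then for some $C'$, uniformly in $s\le t\le T_N$ with $t-s\le1$,
\begin{equation}\label{eq:upper}
V_t+L_t-L_s\le C',\qquad m_t-m_s=o(1).
\end{equation}
\end{proposition}

\begin{proof}
At an integer time $n<T_N$, at least half of the banks have $X^i_n\le2y_+$. If $n+1\le T_N$, such a bank defaults during $(n,n+1]$ whenever $W^i_{n+1}-W^i_n\le-(2+a_N)y_+$. These events are independent of each other and of the past, and their probability is at least some $p>0$. By Hoeffding's inequality and the Borel-Cantelli lemma, for large $N$ we have $L_{n+1}-L_n\ge p/4$ whenever $n+1\le T_N$. This gives \eqref{eq:lower}.

Let $s$ be the last time in $(0,t]$ with $X^i_{s-}\le y_+$, and let $s=0$ if there is none. During $(s,t]$, bank $i$ does not default and its drift is nonpositive. Hence
\[
X^i_t\le X^i_s+W^i_t-W^i_s-(\Lambda_t-\Lambda_s),
\]
and $X^i_s\le2y_+$ if $s>0$. By \eqref{eq:lower}, the first part of \eqref{eq:dom} holds with $R^i_t$ equal to a constant plus $\sup_{s\le t}(W^i_t-W^i_s-c(t-s))$. The variables $\sup_{n\le t\le n+1}(R^i_t)^3$ are i.i.d.\ in $i$, with all moments bounded uniformly in $n$. By an eighth moment bound, their average exceeds its mean by $1$ with probability $O(N^{-4})$. Summing over $n\le N^2$ and over $N$ proves \eqref{eq:dom}.

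If $\sup_NV_0<\infty$, then \eqref{eq:dom} bounds $V$ by a constant. The martingale in \eqref{eq:var}, stopped when $V$ exceeds this constant, is negligible. So \eqref{eq:upper} follows from \eqref{eq:var} and \eqref{eq:mean}.
\end{proof}

\subsection{Dissipation of the excess mass near zero}

The next result produces the inequality $\mu_t[0,x]\le x$ of Definition~\ref{def:ancient}. We measure the excess of the distribution function over the uniform one. A cascade can only rearrange or reduce this excess, and the diffusion dissipates it.

\begin{proposition}\label{prop:excess}
Suppose that $\sup_NV_0<\infty$. Almost surely, for all sequences $t_N\le T_N$ with $t_N\to\infty$, also along subsequences of $N$,
\[
\sup_{x\ge0}\big(\mu^N_{t_N}[0,x]-x/m_{t_N}\big)\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Fix rationals $y\in I$ and $\eps\in(0,1)$, and a smooth probability density $\rho$ supported in $[-\eps,\eps]$. Let $F$ be the distribution function of $\mu^N_t$, and put
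\[
g(x):=(x/y)^+\wedge1,\qquad\phi:=F-g,\qquad\phi^\eps:=\rho*\phi,\qquad G(r):=(r^+)^3 .
\]
We study $\Ec:=\int G(\phi^\eps)\,\dd x$. Note that $|\phi|\le1$, that $\phi\le0$ outside $[0,y]$, and that $\phi$ has total variation at most $2$. Hence
\begin{equation}\label{eq:moll}
\Big|\Ec-\int G(\phi)\,\dd x\Big|\le6\eps .
\end{equation}
Consider $N\ge1/\eps$ and a time window on which $|m-y|\le\eps$. The constants below do not depend on $y$ or $\eps$.

\medskip\noindent{\bf Cascades.} The defaulting banks have distribution function $F\wedge\delta$. Thus
\begin{align*}
F^{\rm new}(x-m\delta)&=F(x)-(F\wedge\delta)(x)+(F\wedge\delta)(x-\theta m),\\
g(x-y\delta)&=g(x)-(g\wedge\delta)(x)+(g\wedge\delta)(x-y).
\end{align*}
Set $j:=F\wedge\delta-g\wedge\delta$. Up to an error $O(\delta\eps)$ in $L^1$, we get
\[
\phi^{\rm new}(x-m\delta)=\phi(x)-j(x)+j(x-y).
\]
We use this in two ways. First, $|j|\le\delta$ and $j$ is supported in $[0,(m\vee y)\delta]$, so $\Delta\Ec\le C\delta(\delta+\eps)$. Second, $j=\phi$ on $[0,(m\wedge y)\delta]$, so $j=\phi\one_{[0,y\delta]}$ up to $O(\eps)$ in $L^1$. Within this error, the cascade cuts out the part of $\phi$ on $[0,y\delta]$ and adds it to $\phi$ on $[y,y+y\delta]$, where $\phi\le0$. This does not increase $\int G(\phi)$, so $\Delta\Ec\le C\eps$ by \eqref{eq:moll}. Using the first bound if $\delta\le\sqrt\eps$ and the second otherwise, we find
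\[
\Delta\Ec\le C\sqrt\eps\,\delta .
\]

\noindent{\bf Diffusion.} Between cascades, the martingale part of $\Ec$ has quadratic variation at most $9\,\dd t/N$ and is negligible. Up to a term bounded by $3\|\rho\|_2^2/N$, the drift of $\Ec$ is
\begin{multline*}
-\frac12\int G''(\phi^\eps)(\partial_x\phi^\eps)^2\dd x+\frac1{2y}\int G'(\phi^\eps)\big(\rho(x)-\rho(x-y)\big)\dd x\\
+a_N\iint G'(\phi^\eps(x))\,(z-m)\,\rho(x-z)\,\mu^N_t(\dd z)\,\dd x .
\end{multline*}
The first term is at most $-c\,\Ec$, by Poincar\'e's inequality for $((\phi^\eps)^+)^{3/2}$ on $[-\eps,y+\eps]$. The second is at most $CF(2\eps)$. The third is at most $C\eps$, because its integrand vanishes unless $z\le y+2\eps$.

To control $F(2\eps)$, take a smooth convex $f$ with $f(0)=0$, $0\le f'\le3\eps$ and $f''\ge\one_{[0,2\eps]}$. It\^o's formula for $\int f\,\dd\mu^N_t$, together with \eqref{eq:upper}, shows that the integral of $F(2\eps)$ over a unit time interval is at most $C\eps+o(1)$.

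\medskip\noindent{\bf Conclusion.} By Gronwall's lemma and \eqref{eq:upper}, at the end of a window of fixed length $T$,
\[
\Ec\le Ce^{-cT}+C\sqrt\eps+o(1),
\]
where $C$ does not depend on $T$. We may assume that $m_{t_N}\to y_\infty$, and choose $|y-y_\infty|<\eps/2$. By \eqref{eq:upper}, the estimate applies to $[t_N-T,t_N]$ for large $N$. Let $N\to\infty$, then $T\to\infty$ and $\eps\to0$. We obtain $\int_0^\infty G(F(x)-x/y_\infty)\,\dd x\to0$ at time $t_N$. The claim follows because $F$ is nondecreasing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:4.3}

Take any times $t_N\in[s_N,t_{\max}]$, where $t_{\max}=T_N$, along a subsequence with $m_{t_N}\to y$. Since $\pi_y$ and $\lambda(y)$ are continuous in $y$, it suffices to find a further subsequence along which $\mu^N_{t_N}\to\pi_y$ in $\mathcal W_1$ and $L_{t_N}-L_{t_N-s}\to s\lambda(y)$ locally uniformly in $s\ge0$. By scaling we take $y=1$, and we shift time so that $t_N$ becomes $0$. Below, $o(1)$ is uniform on bounded subsets of $(-\infty,0]$. In particular $m=1+o(1)$.

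\medskip\noindent{\bf The moving frame.} Define $h^N$ by $\dd h^N=\dd\Lambda-(\lambda+ah^N)\dd t$. We require $h^N$ to vanish at the starting time of the system if $a>0$, and at time $0$ if $a=0$. By \eqref{eq:upper}, $h^N$ is locally bounded and has the second property of Definition~\ref{def:ancient}, uniformly in $N$. By Helly's theorem we may assume that $h^N\to h$ pointwise.

The processes $U^i:=X^i+h^N$ jump only when bank $i$ defaults, and then by $\theta m$. For $f(x)=e^{{\rm i}kx}$, with $k$ in a countable dense set, let
\[
A^N_t:=\frac1N\sum_if(U^i_t)-\int_0^1f(z+h^N_t)\,\dd z .
\]
At a cascade, put $\tilde f(z):=f(z+h^N_{t-}+1)-f(z+h^N_{t-})$. Then
\[
\Delta A^N_t=\frac1N\sum_{j\le K}\tilde f(x_{(j)})-\int_0^{m\delta}\tilde f(z)\,\dd z+o(1)\,\delta .
\]
Now $x_{(j)}\le j/N+o(1)$ by \eqref{eq:order}, and $x_{(j)}\ge j/N-o(1)$ by Proposition~\ref{prop:excess}, which passes to left limits. Hence $\Delta A^N_t=o(1)\,\delta$. By \eqref{eq:upper}, the jumps of $A^N$ add up to $o(1)$.

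The stochastic part of $A^N$ is $\int e^{{\rm i}kh^N}\dd\Nc^N$, where $\Nc^N$ is the negligible martingale part of $\int f\,\dd\mu^N_t$. This integral is understood path by path, through integration by parts. It is $o(1)$, because $h^N$ has locally bounded variation uniformly in $N$. With $\mathcal Af:=\frac12f''-(a(x-1)+\lambda)f'$, the drift of $A^N$ is
\begin{equation}\label{eq:drift}
\frac1N\sum_i\mathcal Af(U^i)+(\lambda+ah^N)\int_0^1f'(z+h^N)\,\dd z+o(1),
\end{equation}
which is locally bounded uniformly in $N$.

\medskip\noindent{\bf The limit is an ancient solution.} Along a subsequence, all the $A^N$ therefore converge locally uniformly to continuous functions. Since second moments are bounded, $\mu^N_t$ converges in $\mathcal W_1$ to some $\mu_t$, for every $t\le0$. The limit has mean $1$, and $\mu_t[0,x]\le x$ by Proposition~\ref{prop:excess}. The average over $i$ of the first term in \eqref{eq:dom} tends to zero, by \eqref{eq:lower} and the bound on the initial variance. Hence the third moments of $\mu_t$ are bounded by $C$.

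Let $\nu_t$ be the translate by $h_t$ of $\mu_t-\one_{(0,1)}\dd x$, so that $\nu_t=-\partial_{xx}w$. The map $t\mapsto\nu_t$ is weakly continuous, and so $w$ is continuous. Passing to the limit in \eqref{eq:drift} gives, in time-integrated form,
\[
\frac{\dd}{\dd t}\int f\,\dd\nu_t=\int\mathcal Af\,\dd\nu_t+\int_0^1\Big(\frac12f''(z+h_t)+a(1-z)f'(z+h_t)\Big)\dd z .
\]
This extends to all real $k$ by continuity, and to Schwartz functions by Fourier inversion. For such $f$, the last integral equals $-\int\sigma(x-h_t)f''(x)\,\dd x$. Since $\mathcal A^*\partial_{xx}=\partial_{xx}\Lc$, we obtain
\[
\partial_{xx}\big(\partial_tw-\Lc w-\sigma(x-h_t)\big)=0 .
\]
Locally in time, the expression in parentheses vanishes for very negative $x$. Hence \eqref{eq:w} holds.

By Theorem~\ref{thm:Liouville}, $\mu_0=\pi_1$, $h$ is constant and $ah=0$. The equation for $h^N$ then gives $\Lambda_0-\Lambda_{-s}\to\lambda s$, locally uniformly by monotonicity. The same holds for $L$, because $m=1+o(1)$. \qed

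\section{Diffusion limit for the average reserve}\label{sec:5}

\subsection{The limit and the phase transition}

By Proposition~\ref{prop:statio}, the drift in \eqref{eq:Y} is $\beta\ell(aY^2)/Y$. It is locally Lipschitz on $(0,\infty)$ and at most $\beta/Y$. The derivative of the scale function is of order $y^{-2\beta}$ near zero. Hence the hitting time $\zeta_Y$ of zero is infinite if $\beta\ge1/2$. If $\beta<1/2$ it is almost surely finite, by comparison with a Bessel process.

\begin{theorem}[Diffusion limit and threshold for collapse]\label{thm:main}
Let $a\ge0$ and $\beta\in[0,1]$.

{\bf (i)} Suppose that $m_0\to y_0>0$ and $\sup_NV_0<\infty$. Then $(m_{Nt})_{t\ge0}$ converges in law, locally uniformly, to the solution $Y$ of \eqref{eq:Y} started at $y_0$ and absorbed at zero. Moreover $\zeta/N$ converges in law to $\zeta_Y$ on $[0,\infty]$.

{\bf (ii)} If $\beta>1/2$, there is $N_0(\beta)$ such that $\PP(\zeta<\infty)=0$ for all $N\ge N_0(\beta)$ and all initial states.

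{\bf (iii)} If $\beta<1/2$, there is $N_0(\beta)$ such that $\PP(\zeta<\infty)>0$ for all $N\ge N_0(\beta)$ and all initial states. This probability equals $1$ if $a=0$, and it tends to $1$ in the setting of {\rm(i)}.
\end{theorem}

\begin{remark}
{\rm(a)} By Theorems \ref{thm:local} and \ref{thm:main}, $\mu^N_t\to\pi_{y_0}$ when $1\ll t\ll N$. This confirms the simulations of \cite{EIL}. The approximation fails when $t$ is of order $N$.

{\rm(b)} Let $\beta>1/2$. If $a=0$, then $Y_t\to\infty$. If $a>0$, the scale function grows linearly at infinity, so $Y$ is recurrent. Interbank lending makes defaults rare when reserves are high, and thereby cuts off the outside funding. The limiting system then returns infinitely often to arbitrarily low reserves.

{\rm(c)} The numerical experiments on the game in \cite[Section 3.5]{EIL} use the running cost $\frac12(\xi-q(m-x))^2$ for a drift control $\xi$. The controls $\xi^i=q(m-X^i)$ have zero cost and so form a Nash equilibrium of the $N$-player game. Our results describe it, with $a+q$ in place of $a$.

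{\rm(d)} At $\beta=1/2$ we obtain $\zeta/N\to\infty$, but we do not decide whether $\zeta$ is finite.
\end{remark}

\subsection{Convergence away from zero}\label{sec:5.2}

We work in the setting of (i), and again allow rates $a_N\to a$. Put $Y^N_t:=m_{Nt}$ and $B^N_t:=\overline W_{Nt}$. The latter is a standard Brownian motion. Apply Theorem~\ref{thm:local} with $s_N=\sqrt N$, sum over unit time intervals, and use \eqref{eq:upper} before time $s_N$. Then \eqref{eq:mean} becomes
\[
Y^N_t=Y^N_0+B^N_t+\beta\int_0^tY^N_s\lambda(Y^N_s)\,\dd s+o(1),
\]
uniformly in $t\le T\wedge(T_N/N)$, for every fixed $T$ and $I$. Let $\widetilde Y^N$ be the solution of \eqref{eq:Y} driven by $B^N$ and started at $y_0$. By Gronwall's lemma, $Y^N-\widetilde Y^N\to0$ almost surely, uniformly until time $T$ or until $\widetilde Y^N$ leaves a given compact subset of $(0,\infty)$. This proves (i) when $\beta\ge1/2$.

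\subsection{Behavior near zero}

For fixed $N$, a collapsing path passes through infinitely many scales, and local equilibrium may fail at some of them. We therefore need an estimate which holds for every initial state.

\begin{proposition}\label{prop:scales}
Let $\beta\neq1/2$. There are $N_0,a_0,C>0$ and an exponent $\gamma\neq0$ with the sign of $1-2\beta$, all depending only on $\beta$, such that for $N\ge N_0$, every initial state and every $y>0$,
\begin{align*}
\PP\big(\sup\nolimits_tm_t>y\big)&\le C(m_0/y)^\gamma&&\text{if }\beta<1/2\text{ and }ay^2\le a_0,\\
\PP\big(\inf\nolimits_tm_t<y\big)&\le C(m_0/y)^\gamma&&\text{if }\beta>1/2\text{ and }a=0 .
\end{align*}
\end{proposition}

\begin{proof}
Let $c_1,C_1$ be the constants of Proposition~\ref{prop:apriori} for $I=[1/3,5]$ and lending rates at most $1$. Call a state \emph{regular} if $V\le Rm^2$, where $R:=4C_1^{2/3}$. We divide time into rounds. At the start of each round we reset the clock and rescale so that $m_0=1$.
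\begin{itemize}
\item A round started from a regular state ends when $m$ leaves $(1/2,2)$.
\item Any other round ends when $\Lambda\ge2N$ or $|\overline W|=1/2$.
\end{itemize}
For $N\ge3$, by \eqref{eq:mean}, each round is finite and $m$ stays in $[1/2,5]$ during it. Each round requires a change of fixed size in $m$, $\Lambda$ or $\overline W$, so rounds cannot accumulate before $\zeta$. When \eqref{eq:dom} holds, the state at the end of a round is regular as soon as $\Lambda\ge2\max_iX^i_0$.

Consider one round, for an arbitrary sequence of starting states and rescaled rates $a_N\to0$.

\medskip\noindent{\bf Irregular start.} Let $2p$ be the probability that $|\overline W|<1/2$ on $[0,2N/c_1]$. It is positive and independent of $N$. On this event, and when \eqref{eq:lower} holds, the round ends with $\Lambda\ge2N\ge2\max_iX^i_0$. So for large $N$ it ends in a regular state with probability at least $p$.

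\medskip\noindent{\bf Regular start.} By section~\ref{sec:5.2}, the duration divided by $N$ and the final value of $m$ converge in law. Their limits are the exit time $\varrho$ from $(1/2,2)$ and the exit point $Y_\varrho$ of a Bessel process of dimension $1+2\beta$ started at $1$. Since $\max_iX^i_0\le\sqrt{(R+1)N}$, \eqref{eq:lower} shows that the round ends in a regular state with probability tending to $1$.

\medskip\noindent{\bf A supermartingale.} Choose $\gamma$ with $0<\gamma/(1-2\beta)<1$ and $5^{|\gamma|}(1-p)<1$. Then choose $A\ge1$ with $5^{|\gamma|}(p+(1-p)A)\le A$. Since $Y^{1-2\beta}$ is a martingale up to $\varrho$, Jensen's inequality gives $\E[Y_\varrho^\gamma]<1$.

Give a regular state the weight $m^\gamma$, and any other state the weight $Am^\gamma$. In both cases above, the expected final weight is at most the initial weight for large $N$. As the sequences were arbitrary, there are $N_0$ and $a_0$ such that this holds for every round with $N\ge N_0$ and rescaled rate $am^2\le a_0$. In the original units, the weights at the ends of successive rounds thus form a positive supermartingale, as long as $am^2\le a_0$. Both estimates follow from the maximal inequality.
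\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a=0$ and $N\ge N_0$. If $\beta>1/2$, letting $y\to0$ in Proposition~\ref{prop:scales} gives $\inf_tm_t>0$ almost surely, so $\zeta=\infty$. If $\beta<1/2$, letting $y\to\infty$ shows that $m$ is bounded, so $\zeta<\infty$ by \eqref{eq:mean}. By Proposition~\ref{prop:zeta}, this proves (ii) and (iii), except for the last assertion of (iii), which follows from (i).

It remains to prove (i) for $\beta<1/2$. Fix a small $\eta>0$. With probability tending to $1$, $Y^N$ is close to $\widetilde Y^N$ until the latter reaches $\eta^2/2$, and $0<Y^N\le\eta^2$ at that stopping time. By Proposition~\ref{prop:scales} and the Markov property, $Y^N$ afterwards stays below $\eta$, except with probability $C\eta^\gamma$. If it does, then by \eqref{eq:mean} the system collapses before $B^N$ has increased by $\eta$. The time needed for this increase has the law of $\eta^2$ times a fixed finite random variable. Letting $N\to\infty$ and then $\eta\to0$ proves the convergence of the paths and of $\zeta/N$.
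\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:three}}\label{app:three}

By Proposition~\ref{prop:zeta} we may take $a=0$.

\medskip\noindent{\bf Two banks.} We use a scaling argument, as \cite{BBF,BBP} do for two particles. We have $\Phi(0,2m)=(m,3m/2)$. Each default thus multiplies $|X|$ by $\sqrt{13}/4$ and leaves $X$ on a fixed ray, up to a permutation. Between defaults, $\log|X|$ is a martingale whose quadratic variation is the exit time of the angular Brownian motion from $(0,\pi/2)$. So the increments of $\log|X_{\tau_k}|$ are i.i.d.\ with mean $\log(\sqrt{13}/4)<0$, and the oscillations of $\log|X|$ between defaults are i.i.d.\ and integrable. Hence $X_t\to0$ as $t\uparrow\zeta$, and \eqref{eq:mean} gives $\zeta<\infty$.

\medskip\noindent{\bf A criterion.} For $N\ge3$ it suffices to find a smooth subharmonic $H$ on the open orthant such that $H-\log m$ is bounded and the jumps of $H(X_t)$ are nonnegative. Indeed, $H(X_t)$ is then bounded below by a continuous local martingale on $[0,\zeta)$. This martingale is a time-changed Brownian motion and cannot tend to $-\infty$. By Proposition~\ref{prop:zeta}, $\zeta=\infty$.

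\medskip\noindent{\bf Four or more banks.} Let
\[
H:=\log G,\qquad G:=\tfrac43m+S,\qquad S:=\sqrt{m^2+cV},\qquad c:=\frac7{3(N-1)}\le\frac79 .
\]
Since $V\le(N-1)m^2$, the difference $H-\log m$ is bounded. Now $\sqrt N\,m$ is a Cartesian coordinate, and $\sqrt{NV}$ is the norm of the $N-1$ remaining ones. With $r:=m/S\in(0,1]$, differentiation gives
\[
NG^2\,\nabla^2H=(1-r)\Big[(1-c)(1+r)\big(2+\tfrac43r\big)-\tfrac49\Big]\ge0 ,
\]
where $\nabla^2$ is the Laplacian.

Consider a cascade with $m=1$, and put $J:=N-K\ge1$ and $\eps:=K/N^2$. The mean increases by $\eps$. So $G$ does not decrease if $S^2+2\eps+\eps^2+c\,\Delta V\ge(S-\frac43\eps)^2$. By \eqref{eq:jumpV}, this is equivalent to
\[
\theta\Big(2u-\frac{\theta J}N\Big)\le\Big(1-\frac1N\Big)\Big(\frac67+\frac87S-\frac\eps3\Big).
\]
The Cauchy-Schwarz inequality gives $V\ge u^2K/J$, so $S\ge S(u):=\sqrt{1+cu^2K/J}$. Since $\frac87S'(u)\le\frac87\sqrt{7/3}<2$, it is enough to treat $u=1$. Expanding $\theta=1+1/N$, it suffices to check that
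\begin{equation}\label{eq:cases}
2+\frac{2-J}N-\frac{2J}{N^2}\le\Big(1-\frac1N\Big)b,\qquad b:=\frac67+\frac87S(1)-\frac\eps3 .
\end{equation}
\begin{itemize}
\item If $J=1$, then $S(1)^2=10/3$ and $\eps\le3/16$, so $b\ge2.88$. The left side is at most $2.125$ and the right side is at least $2.16$.
\item If $J=2$, then $S(1)\ge4/3$ and $\eps\le1/8$, so $b\ge7/3$. Then \eqref{eq:cases} follows from $(N-3)(N-4)\ge0$.
\item If $J=3$, then $S(1)^2\ge34/27$ and $\eps\le1/12$, so $b\ge2.1$. Then \eqref{eq:cases} follows from $N^2-11N+60\ge0$.
\item If $J\ge4$, the left side is at most $2(1-1/N)$. Also $S(1)\ge\sqrt{1+7\eps/3}\ge1+\eps/3$, so $b\ge2$.
\end{itemize}

\noindent{\bf Three banks.} Let $G:=m+|x|/\sqrt3$, so that $\log G$ is harmonic in the orthant. Some double defaults decrease $G$, so we average over the exit point. The function $g:=\log(G\circ\Phi/G)$ is bounded on the boundary, and we take
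\[
H(x):=\log G(x)+\E_x\big[g(X_{\tau_1-})\big].
\]
This function is harmonic. By martingale convergence, $H(X_t)\to\log G(X_{\tau_k})$ as $t\uparrow\tau_k$. Hence the criterion applies if $\E_x[g(X_{\tau_1-})]\ge0$ for all $x$ in the range of $\Phi$. The boundary consists of six congruent sectors, and the range of $\Phi$ is invariant under permutations. It is therefore enough to show that the sector $\{0=x^1\le x^2\le x^3\}$ makes a nonnegative contribution.

Normalize its points as $(0,s,3-s)$ with $0\le s\le3/2$, and put $P:=(s^2+(3-s)^2)/3\ge3/2$. Then
\begin{align*}
s>\tfrac13:&\qquad\Phi=\big(1,\,s-\tfrac13,\,\tfrac83-s\big),&G\circ\Phi-G&=\tfrac19-\sqrt P+\sqrt{P-\tfrac7{27}}\,;\\
s\le\tfrac13:&\qquad\Phi=\big(\tfrac23,\,s+\tfrac23,\,\tfrac73-s\big),&G\circ\Phi-G&=\tfrac29-\sqrt P+\sqrt{P-\tfrac89(1-s)}\,.
\end{align*}
The first increment increases with $P$ and vanishes at $P=121/81<3/2$, so it is positive. For $s\le3/4$ it is at least $0.0129$, while $G\le2.552$. The second increment increases with $s$, because the derivatives of its two square roots are respectively below $-0.44$ and above $-0.42$. It is at least $-0.0569$ at $s=0$ and at least $-0.0028$ at $s=1/4$. Also $G\ge2.594$ for $s\le1/4$, and $G\ge2.551$ for $s\le1/3$. In terms of $v:=s^2/(3P)$, these bounds give
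\[
g\ge0.005\,\one_{\{v_1<v\le v_2\}}-0.0211\,\one_{\{v\le v_0\}}-0.0011\,\one_{\{v\le v_1\}},\qquad(v_0,v_1,v_2):=\big(\tfrac1{122},\tfrac1{65},\tfrac1{10}\big).
\]

Let $\xi$ be the starting point, normalized so that $|\xi|=1$. By the method of images, the exit density at a point $z$ of the face $\{x^1=0\}$ is
\[
\frac{\xi_1}{2\pi}\sum_{\eps_2,\eps_3=\pm1}\eps_2\eps_3\,\big|z-(\xi_1,\eps_2\xi_2,\eps_3\xi_3)\big|^{-3}.
\]
Integrate along rays, using $\int_0^\infty r(1-2rq+r^2)^{-3/2}\dd r=1/(1-q)$. The variable $v$ then has density $2\xi_1\xi_2\xi_3/(\pi D(v))$ on the sector, where
\[
D(v)=\big(1-\xi_2^2v-\xi_3^2(1-v)\big)^2-4\xi_2^2\xi_3^2\,v(1-v).
\]
Put $\kappa:=1-\xi_3^2$. The function $D$ decreases in $\xi_2^2\in[0,\kappa]$, and its values at the endpoints give $(\kappa-v)^2\le D(v)\le(\kappa+v)^2$. In the formulas for $\Phi$ above, the largest coordinate is at most $7/3$, and the squares of the other two add up to at least $8/9$. Thus $\kappa\ge8/57>0.14$, and
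\begin{align*}
\kappa^2\int_0^{1/2}\frac{g}{D}\,\dd v
&\ge\frac{0.005\,(v_2-v_1)}{(1+v_1/\kappa)(1+v_2/\kappa)}-\frac{0.0211\,v_0}{1-v_0/\kappa}-\frac{0.0011\,v_1}{1-v_1/\kappa}\\
&\ge(2.22-1.84-0.20)\cdot10^{-4}>0 .
\end{align*}
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:statio}}\label{app:statio}

By scaling we take $y=1$. The solution of \eqref{eq:statio} is
\[
p(x)=2\lambda\int_0^{x\wedge1}\exp\big(-a(x-1)^2+a(z-1)^2-2\lambda(x-z)\big)\dd z .
\]
Substituting $x=z+r$, its mass is $2\lambda\int_0^\infty e^{-2\lambda r}\psi_a(r)\,\dd r$, where
\[
\psi_a(r):=\int_0^1e^{ar(2z-r)}\dd z=e^{a(r-r^2)}\frac{\sinh(ar)}{ar}.
\]
If $a>0$, integrating \eqref{eq:statio} shows that mass one implies mean one. If $a=0$, the mass is one and the mean is $\frac12+\frac1{2\lambda}$. In both cases the condition on $\lambda$ is
\[
\mathcal H(a,\lambda):=\int_0^\infty e^{-2\lambda r}\,\frac{\psi_a(r)-1}{a}\,\dd r=0,
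\]
where the quotient means $r-r^2$ when $a=0$. The function $\mathcal H$ is $C^1$ on $[0,\infty)\times(0,\infty)$.

For $a>0$, the function $(\log\psi_a)'=a\big(1-2r+\coth(ar)-\frac1{ar}\big)$ is concave, positive at $0$, and tends to $-\infty$. Hence, for every $a\ge0$, the quotient is positive on some interval $(0,r_0)$ and negative beyond $r_0$. It follows that $e^{2\lambda r_0}\mathcal H(a,\lambda)$ has a positive derivative in $\lambda$ and increases from $-\infty$ to $+\infty$. So there is a unique root $\ell(a)$. It is $C^1$ by the implicit function theorem, and $\ell(0)=1$.

Multiplying \eqref{eq:statio} by $2(x-1)$ and integrating gives $\ell(a)=1-2a\operatorname{Var}(\pi_1)\le1$. Finally, $\psi_a\ge e^{3a/16}$ on $[1/4,3/4]$, so the mass condition gives $1\ge\ell(a)\,e^{-2+3a/16}$. \qed

\end{document}
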